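# Adaptive detection of a high-dimensional signal from a given number of additive statistics

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G10, 62G20.

*Key words and phrases.* Adaptive hypothesis testing, minimax error asymptotics, additive statistics, capacity.

## Abstract

We observe $x\sim N(v,I_n)$ and test $v=0$ against signals with $k$ coordinates equal to $\pm b$ and the others zero, where $b$ and $k$ are unknown. Ingster showed that adaptation requires signal strength $\sqrt{\log\log n}$. His optimal test rejects when one of order $(\log n)^{1/2}(\log\log n)^{1/3}$ sums $\sum_i f_j(x_i)$ exceeds its threshold.

We determine how far tests of this form can be improved, allowing arbitrary measurable scores $f_j$. With $M\to\infty$ sums, the critical squared strength is asymptotically $2\log\min(M,T)\cdot C(T/M)$. Here $T=\sqrt{(\log n)/2}$, and $C(\ell)$ is the capacity of $[0,\ell]$ for the Gaussian kernel. We find the sharp minimax error for $M=1$, for $M\to\infty$ with $M\le T/\log T$, and for $M\ge T\log\log T$. In particular, the best single sum needs strength of order $(\log n)^{1/4}$. Tests of Ingster's form can attain his sharp asymptotics if and only if $M\gg(\log n)^{1/2}(\log\log n)^{1/4}$.

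## 1 Statement of the problem

The observation is $x=v+\xi\in\mathbb R^n$, where the $\xi_i$ are independent with law $P=N(0,1)$. In the multi-channel problem of Ingster [6, 7], the null hypothesis is $v=0$. The alternative $V_n(b,k)$ consists of the vectors with $k$ coordinates equal to $\pm b$ and all others zero.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(P)$, and put
$$r_b(t)=e^{-b^2/2}\cosh bt-1,\qquad e_b=r_b/\|r_b\|.$$
The *strength* $u_n(b,k)$ of a signal is defined by
$$u_n^2(b,k)=n\,E_P\min(Z^2,|Z|),\qquad Z=(k/n)\,r_b. \tag{1.1}$$
Up to absolute factors, this is $n$ times the squared Hellinger distance between $P$ and $(1+Z)P$. The adaptive alternative contains all signals of strength at least $u$:
$$V_n(u)=\bigcup\{V_n(b,k):\ b>0,\ 1\le k\le n,\ u_n(b,k)\ge u\}.$$

Consider $M$ *additive decisions*
$$\delta_j=\mathbf 1\Big\{\sum_{i=1}^n f_j(x_i)>t_j\Big\},\qquad j=1,\dots,M.$$
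The scores $f_j:\mathbb R\to\mathbb R$ are arbitrary Borel functions. They may depend on $n$, but not on the channel $i$. No moment, monotonicity or smoothness condition is imposed.

A *union test* has the form $\psi=p+(1-p)\max_j\delta_j$ with $p\in[0,1]$. A *fusion test* has the form $\psi=F(\delta_1,\dots,\delta_M)$ with any $F:\{0,1\}^M\to[0,1]$. For fixed $\alpha\in(0,1)$ let
$$\beta_{n,M}(\alpha,u)=\inf_\psi\sup_{v\in V_n(u)}E_v(1-\psi),$$
where the infimum is over union tests with $E_0\psi\le\alpha$. Define $\beta^*_{n,M}$ in the same way for fusion tests, and $\beta_n$ for all tests. Then $\beta_n\le\beta^*_{n,M}\le\beta_{n,M}\le1-\alpha$.

The adaptive tests of [7, Section 5.1] are union tests. The case $M=1$ contains the $\chi^2$ test, the maximum test, and every rule that thresholds a sum of identically transformed $p$-values, such as Fisher's rule or the Cauchy rule. Some restriction on how the sums are used is unavoidable, because the digits of one sum can encode a histogram of the sample.

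Our problem is to find how $\beta_{n,M}$ depends on $M$. Section 2 recalls earlier work and Section 3 states the results. Lower bounds are proved in Section 4 and upper bounds in Section 5. The auxiliary statements are proved in the Appendix.

Throughout,
$$T=\sqrt{(\log n)/2},\qquad L=\log T,\qquad I=[L,\,T-L].$$
Limits are taken as $n\to\infty$, and $M,u$ depend on $n$. We pass to subsequences when separating cases. The letters $B,c$ denote positive constants. A quantity is *negligible* if it is $O(T^{-s})$ for every $s$, uniformly in the other variables. The standard normal distribution function is $\Phi$, and $\Phi(t_\alpha)=1-\alpha$.

## 2 Previous results

For known $(b,k)$ with moderate amplitude $b$, the minimax second kind error is $\Phi(t_\alpha-u_n(b,k))+o(1)$; see [6]. For unknown parameters, Corollary 3.2 of [7], applied to the amplitudes $b\in I$, gives
$$\beta_n(\alpha,u)\ge(1-\alpha)\,\Phi\big(\sqrt{\log\log n}-u\big)+o(1). \tag{2.1}$$
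In [7], $T$ is denoted by $b_n^*$, and the squared strength is $nE_P[Z^2;Z<1]$. The two definitions agree up to a negligible error for the signals used in (2.1); see (4.1).

The matching upper bound of [7] uses the scores $r_b$ on a grid of step $(\log\log n)^{-1/3}$, together with the $\chi^2$ and maximum tests. It therefore has $M\asymp(\log n)^{1/2}(\log\log n)^{1/3}$. The same paper shows that two statistics suffice for very small or very large amplitudes. It gives no lower bound on the number needed in between.

Higher criticism [3] and the divergence tests of [8] attain the detection boundary on the scale of powers of $n$. Hall and Stewart [5] and Porter and Stewart [12] analyse particular tests on logarithmic scales. Kock and Preinerstorfer [9] study consistency of combinations of $p$-norm tests. Limitations of sum-based or combination rules in other models are proved in [10, 15]. I know of no earlier lower bound for the present problem in terms of the number of arbitrary additive statistics.

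Several ideas below are borrowed. On each block of amplitudes we use Gastwirth's maximin efficiency statistic [4]. The energy problem (3.1), including its behaviour for short and long intervals, appears in the study of Gaussian excursions [1]. Section 4.2 uses a truncated second moment argument, as does [7, Lemma 4.1]. Section 6.3 adapts the separation of large and small summands used for threshold functions by Servedio [14] and by O'Donnell, Servedio and Tan [11].

## 3 Main results

### 3.1 The case of one statistic

**Theorem 3.1.** *For every sequence $u>0$,*
$$\beta_{n,1}(\alpha,u)=\Phi\Big(t_\alpha-u\,(4\pi/\log n)^{1/4}\Big)+o(1).$$

Thus a single sum can adapt to all $(b,k)$. The least possible loss in strength is a factor $(\log n/4\pi)^{1/4}$.

### 3.2 The case of many statistics

Let $K(s)=e^{-s^2/2}$ and $\mathcal E(\mu)=\iint K(s-t)\,\mu(ds)\mu(dt)$. Define the capacity $C(\ell)$ by
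$$1/C(\ell)=\min\{\mathcal E(\mu):\ \mu\text{ is a probability measure on }[0,\ell]\}. \tag{3.1}$$

**Lemma 3.1.**

(a) *A minimizer $\mu$ satisfies $K*\mu\ge1/C(\ell)$ on $[0,\ell]$.*

(b) *$1\le C(\ell)\le C(\lambda\ell)\le\lambda C(\ell)$ for $\lambda\ge1$.*

(c) *$\ell/\sqrt{2\pi}\le C(\ell)\le\ell/\sqrt{2\pi}+2$.*

(d) *$C(\ell)=2/(1+e^{-\ell^2/2})$ for $\ell\le2$.*

The proof is in Section 6.1. Put
$$\ell=T/M,\qquad w=\sqrt{2\log\min(M,T)},\qquad \rho=u/\sqrt{C(\ell)}.$$

**Theorem 3.2 (lower bounds).** *Let $M\to\infty$.*

1. *If $M\le T/L$, then $\beta^*_{n,M}(\alpha,u)\ge(1-\alpha)\Phi(w-\rho)+o(1)$.*
2. *If $M\ge T\log L$, then $\beta_{n,M}(\alpha,u)\ge(1-\alpha)\Phi(w-\rho)+o(1)$.*
3. *If $T/L\le M\le T\log L$ and $\rho\le w-6\sqrt{\log w}$, then $\beta_{n,M}(\alpha,u)\to1-\alpha$.*

**Theorem 3.3 (upper bounds).** *If $M\to\infty$, then*
$$\beta_{n,M}(\alpha,u)\le(1-\alpha)\Phi(w-\rho)+o(1).$$

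The bounds coincide in the ranges of parts 1 and 2. In the first range, no fusion rule improves asymptotically on the union. Taken together, the theorems give the critical strength for every $M\to\infty$.

**Corollary 3.1.** *Let $M\to\infty$ and*
$$u^*_{n,M}=\sqrt{2\log\min(M,T)\cdot C(T/M)}.$$
*If $\limsup u/u^*_{n,M}<1$, then $\beta_{n,M}(\alpha,u)\to1-\alpha$. If $\liminf u/u^*_{n,M}>1$, then $\beta_{n,M}(\alpha,u)\to0$.*

### 3.3 Examples

**Example 1: the critical strength.** Lemma 3.1 gives the following values.

| Number of statistics | Asymptotic value of $(u^*_{n,M})^2$ |
|---|---|
| $1\ll M\ll\sqrt{\log n}$ | $\sqrt{(\log n)/\pi}\;(\log M)/M$ |
| $M\sim T/\ell$, with $\ell>0$ fixed | $C(\ell)\log\log n$ |
| $M\gg\sqrt{\log n}$ | $\log\log n$ |

Union tests therefore reach the order $\sqrt{\log\log n}$ exactly when $M\gtrsim\sqrt{\log n}$. They reach the optimal constant exactly when $M\gg\sqrt{\log n}$.

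**Example 2: the sharp error.** Let $u=\sqrt{\log\log n}+R$ with $R$ fixed, and suppose that
$$\frac{M}{(\log n)^{1/2}(\log\log n)^{1/4}}\to\kappa\in[0,\infty].$$
Then
$$\beta_{n,M}(\alpha,u)\to(1-\alpha)\,\Phi\Big(\frac1{16\kappa^2}-R\Big). \tag{3.2}$$
Indeed, for $\kappa>0$ we have $w=\sqrt{\log\log n}+o(1)$, $w\ell^2\to1/(2\kappa^2)$ and $C(\ell)^{-1/2}=1-\ell^2/8+O(\ell^4)$. The case $\kappa=0$ follows by monotonicity in $M$.

So the exponent $1/3$ in the size of Ingster's test can be replaced by any exponent above $1/4$. At $1/4$, every union test loses power. Below $1/4$, every union test is asymptotically trivial in the minimax sense at this strength.

**Remark 3.1.** For fixed $M\ge2$, Theorem 3.1 and (4.3) give only the order $(\log n)^{1/4}$ of the critical strength. The sharp error in the range of part 3, and the optimal fusion tests for general $M$, are not determined here.

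## 4 Lower bounds

### 4.1 Reduction to a Gaussian problem

Put $H_1=2T-L$. Let $\operatorname{Av}$ denote the average over $b$ uniform on $I$.

**Lemma 4.1.** *The following hold for large $n$, uniformly in $a,b\in I$.*

(a) *$\langle e_a,e_b\rangle/K(a-b)-1$ is negligible.*

(b) *$n^{-1/2}\sup_{|t|\le H_1}|e_b(t)|$ and $\|e_b\mathbf 1_{|t|>H_1}\|$ are negligible.*

(c) *$\operatorname{Av}\langle y,e_b\rangle^2\le\gamma\|y\|^2$ for all $y\in L_2(P)$, where $\gamma=\sqrt{2\pi}\,T^{-1}(1+O(L/T))$.*

(d) *If $\|y\|=1$ and $\ell_1>0$, the set $\{b\in I:\langle y,e_b\rangle>(1+1/T)C(\ell_1)^{-1/2}\}$ has Lebesgue measure at most $\ell_1$.*

The proof is in Section 6.2. Put $\bar u=k\|r_b\|/\sqrt n$, so that $Z=\bar ue_b/\sqrt n$. We always have $u_n(b,k)\le\bar u$. If $b\in I$ and $\bar u\le3T$, part (b) shows that $|Z|<1$ on $[-H_1,H_1]$ and that
$$u_n(b,k)/\bar u-1\ \text{ is negligible.} \tag{4.1}$$
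The same argument applies to the strength used in [7].

All our lower bounds are trivial for $u>T$, so let $u\le T$. Put $u'=u+1/T$ and $Q_b=(1+u'e_b/\sqrt n)P$ for $b\in I$. The product $Q_b^n$ is the law of $x$ under a prior on the sets $V_n(b,k)$. Under this prior, $k$ is binomial with mean $u'\sqrt n/\|r_b\|\ge e^{T^2/2}/T$. By Chebyshev's inequality and (4.1), the prior gives mass $1-o(1)$ to $V_n(u)$. Hence
$$\sup_{v\in V_n(u)}E_v(1-\psi)\ge\sup_{b\in I}E_{Q_b^n}(1-\psi)-o(1). \tag{4.2}$$
The difference $u'-u$ does not affect the bounds, and we write $u$ for $u'$ in the rest of this section.

Arbitrary additive statistics need not be asymptotically normal. Nevertheless, their decisions behave like Gaussian ones with random thresholds. Let $W$ be the centred Gaussian process on $L_2(P)$ with $EW(y)W(z)=\langle y,z\rangle$.

**Proposition 4.1.** *Let $M\le T^2$ and $u\le2T$, and let $\delta_1,\dots,\delta_M$ be additive decisions. There are unit vectors $a_1,\dots,a_M\in L_2(P)$ and a random vector $\tau\in[-\infty,\infty]^M$, independent of $W$, with the following property. For $\eta=0$ or $\eta=ue_b$ with $b\in I$, the law of $(\delta_j)$ under $((1+\eta/\sqrt n)P)^n$ is within $O(1/T)$ in total variation of the law of*
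$$\big(\mathbf 1\{W(a_j)+\langle a_j,\eta\rangle>\tau_j\}\big)_{j\le M}.$$
*The bound is uniform, and neither the $a_j$ nor the law of $\tau$ depends on $\eta$.*

The proof is in Section 6.3. By (4.2), it suffices to bound the errors in this Gaussian problem, at level $\alpha+o(1)$.

### 4.2 Proof of the lower bounds for few statistics

Let $\Pi$ be the projection onto the span of the $a_j$. Put $m_b=u\Pi e_b$ and $\rho_*=u\sqrt{\gamma M}$. A fusion test is a randomized test of the shift $0$ against the shifts $m_b$. Applying Lemma 4.1(c) to an orthonormal basis of the span gives $\operatorname{Av}\|m_b\|^2\le\rho_*^2$. So some $b$ has $\|m_b\|\le\rho_*$, and the Neyman–Pearson lemma yields
$$\beta^*_{n,M}(\alpha,u)\ge\Phi(t_\alpha-\rho_*)+o(1). \tag{4.3}$$
For $M=1$ this is the lower bound of Theorem 3.1.

In Theorem 3.2 we may assume $\rho\le w+\sqrt w$, since otherwise $\Phi(w-\rho)\to0$.

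Consider part 1. Here $\ell\ge L$ and $w\le\sqrt{2L}$, so Lemma 3.1(c) gives $\rho_*\le\rho+o(1)$. Let $\nu$ be the uniform distribution on
$$\{b\in I:\ \|m_b\|\le\rho_1\},\qquad \rho_1=\rho_*\sqrt{1+w^{-2}}\le\rho+o(1).$$
By Markov's inequality, this set occupies a proportion at least $1/(1+w^2)$ of $I$. Define the truncated likelihood ratios
$$\Lambda_b=e^{W(m_b)-\|m_b\|^2/2}\,\mathbf 1\{W(m_b)-\|m_b\|^2/2\le\lambda\},\qquad e^\lambda=Mw^{-9}.$$
Since $\sqrt{2\lambda}=w-o(1)$, on this set we have
$$E\Lambda_b\ge\Phi(\lambda/\rho_1-\rho_1/2)\ge\Phi(\sqrt{2\lambda}-\rho_1)\ge\Phi(w-\rho)-o(1). \tag{4.4}$$

We show that $\Lambda=\int\Lambda_b\,\nu(db)$ has variance $o(1)$. Write $z=\langle m_a,m_b\rangle=u\langle m_a,e_b\rangle$. Lemma 4.1(c) gives
$$(\nu\times\nu)\{|z|>1/w\}\le(1+w^2)\,w^2\,u^2\gamma\,\rho_1^2\le Bw^8/M.$$
As $E\Lambda_a\Lambda_b\le Mw^{-9}$, these pairs contribute $O(1/w)$ to the variance.

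For the other pairs, a Gaussian change of measure gives
$$E\Lambda_a\Lambda_b=e^z\Pr\{W(m_a)\le\lambda-\|m_a\|^2/2-z,\ \ W(m_b)\le\lambda-\|m_b\|^2/2-z\}.$$
If $\|m_a\|\le1$, the first event has probability $1-o(1)$ with or without $z$. If $\|m_a\|>1$, deleting $z$ changes its probability by $O(1/w)$. The same holds for the second event. If both norms exceed $1$, the two Gaussian variables have correlation at most $1/w$ in absolute value. In all cases $E\Lambda_a\Lambda_b=E\Lambda_a\,E\Lambda_b+o(1)$ uniformly. Thus $\operatorname{Var}\Lambda\to0$.

The $\nu$-average of the second kind error is at least
$$E[(1-\psi)\Lambda]\ge(1-\alpha)E\Lambda-o(1).$$
With (4.4), this proves part 1. $\square$

### 4.3 Proof of the lower bounds for many statistics

If $M>TL$, then $\rho=u(1+O(L^{-2}))$, and part 2 follows from (2.1).

So let $T/L\le M\le TL$. We may take $w=\sqrt{2L}$, which changes $w$ by $o(1)$. Then
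$$M\le Tw^2,\qquad u^2\gamma\le Bw^4/T. \tag{4.5}$$
Put
$$A=\{W(a_j)\le\tau_j\ \text{for all }j\},\qquad \beta(b)=\Pr\{W(a_j)+u\langle a_j,e_b\rangle\le\tau_j\ \text{for all }j\}.$$
The level constraint is $(1-p)\Pr(A)\ge1-\alpha-o(1)$, and the second kind error is $(1-p)\beta(b)$. Fix $\varepsilon\in(0,1)$. It suffices to find $b$ such that
$$\beta(b)\ge\begin{cases}\Pr(A)\,\Phi(w-\rho-2\varepsilon)-o(1)&\text{in part 2},\\ \Pr(A)-o(1)&\text{in part 3}.\end{cases} \tag{4.6}$$

*Step 1: removing directions shared by many statistics.* Now let $\Pi$ project onto the eigenvectors of $\sum_ja_j\otimes a_j$ with eigenvalues above $w^9$. Its rank is at most $M/w^9\le Tw^{-7}$. Hence
$$\operatorname{Av}\|u\Pi e_b\|^2\le Bw^{-3}. \tag{4.7}$$
Put $a_j'=a_j-\Pi a_j$ and $J_1=\{j:\|a_j'\|>w^{-6}\}$. For $j\in J_1$ let $\bar a_j=a_j'/\|a_j'\|$. Since $\sum_j\langle a_j',y\rangle^2\le w^9\|y\|^2$, we have
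$$\sum_{j\in J_1}\langle\bar a_j,y\rangle^2\le w^{21}\|y\|^2. \tag{4.8}$$
Let $J(b)=\{j:u\langle a_j',e_b\rangle>w^{-2}\}$ be the set of statistics that respond to amplitude $b$. By Lemma 4.1(c) and (4.5),
$$\operatorname{Av}\mathbf 1\{j\in J(b)\}\le Bw^8\|a_j'\|^2/T. \tag{4.9}$$

*Step 2: low thresholds are rare.* For $j\in J_1$ put $\bar\tau_j=(\tau_j-W(\Pi a_j))/\|a_j'\|$. These variables are jointly independent of the $W(\bar a_j)$. On $A$ we have $W(\bar a_j)\le\bar\tau_j$. Let $S=\{j\in J_1:\bar\tau_j\le w-\varepsilon\}$. We claim that
$$\Pr\big(A\cap\{|S|\ge Tw^{-11}\}\big)\to0. \tag{4.10}$$

Condition on $(\bar\tau_j)$ and suppose that $|S|\ge Tw^{-11}$. By (4.8), each $\bar a_j$ has inner product above $w^{-2}$ with at most $w^{25}$ of these vectors. A greedy choice gives $N_0=\lceil Tw^{-36}\rceil$ members of $S$ whose pairwise inner products are at most $w^{-2}$. By Slepian's inequality, the conditional probability of $A$ is at most
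$$\Pr\Big\{\sqrt{1-w^{-2}}\,\max_{1\le i\le N_0}\zeta_i+w^{-1}\zeta_0\le w-\varepsilon\Big\},$$
where the $\zeta_i$ are independent standard normal variables. This tends to zero, because $\max_i\zeta_i=\sqrt{2\log N_0}+o_P(1)=w+o_P(1)$. This proves (4.10).

*Step 3: choosing the amplitude.* Put $Y_b=\mathbf 1\{W(e_b)\le w-\rho-2\varepsilon\}$. Let $G$ be the set of $b\in I$ for which

- (i) $\|u\Pi e_b\|^2\le1/w$;
- (ii) $J(b)\subset J_1$ and $|J(b)|\le w^{12}$;
- (iii) $\Pr\{|S|<Tw^{-11},\ J(b)\cap S\ne\emptyset\}\le1/w$;
- (iv) $|\operatorname{Cov}(\mathbf 1_A,Y_b)|\le1/w$.

By Markov's inequality, each condition fails on a proportion $O(w^{-2})$ of $I$. For (i), use (4.7). For (ii), summing (4.9) gives $\operatorname{Av}|J(b)\setminus J_1|\le Bw^{-2}$ and $\operatorname{Av}|J(b)|\le Bw^{10}$. For (iii), Fubini's theorem and (4.9) bound the average of the probability by $Bw^{-3}$. For (iv), the Hermite expansion gives $|\operatorname{Cov}(Y_a,Y_b)|\le\langle e_a,e_b\rangle$. The proof of Lemma 4.1(c) then gives $\operatorname{Av}\operatorname{Cov}(\mathbf 1_A,Y_b)^2\le\gamma$.

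Apply Lemma 4.1(d) to each $\bar a_j$, with $\ell_1=|G|/(M+1)=\ell(1-O(w^{-2}))$. The resulting sets have total measure less than $|G|$, so some $b\in G$ lies in none of them. By Lemma 3.1(b), this $b$ satisfies
$$u\langle\bar a_j,e_b\rangle\le\rho+o(1)\quad\text{for all }j\in J_1. \tag{4.11}$$

*Step 4: the error at this amplitude.* By (i), replacing the shift $ue_b$ by $u(e_b-\Pi e_b)$ changes $\beta(b)$ by $o(1)$. The $j$th statistic is then shifted by $u\langle a_j',e_b\rangle$, which is at most $w^{-2}$ for $j\notin J(b)$.

We use Nazarov's inequality [2, Theorem 1]. For a centred Gaussian vector $X\in\mathbb R^M$ with unit variances, any $y\in\mathbb R^M$ and any $s>0$, it states that
$$\Pr\{X_j\le y_j+s\ \forall j\}-\Pr\{X_j\le y_j\ \forall j\}\le s\big(\sqrt{2\log M}+2\big).$$
Apply it conditionally on $\tau$, with $s=w^{-2}$. In a lower bound for $\beta(b)$, we may then replace the shifts outside $J(b)$ by zero at a cost $O(1/w)$.

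By (4.10) and (iii), the event $A\cap\{J(b)\cap S\ne\emptyset\}$ has probability $o(1)$. Consequently
$$\beta(b)\ge\Pr(A\cap D)-o(1),\qquad D=\{W(\bar a_j)+u\langle\bar a_j,e_b\rangle\le w-\varepsilon\ \ \forall j\in J(b)\}.$$

In part 3, (ii) and (4.11) give $\Pr(D^c)\le w^{12}\,\Phi(2-6\sqrt{\log w})\to0$. This proves (4.6) in that case.

In part 2, the indices in $J(b)$ with $u\langle\bar a_j,e_b\rangle\le w-\sqrt w$ violate $D$ with total probability at most $w^{12}\Phi(1-\sqrt w)\to0$. Since $u\le(w+\sqrt w)(1+B\ell^2)$, each remaining index satisfies
$$\|\bar a_j-e_b\|^2\le B(\ell^2+w^{-1/2}).$$
There are at most $w^{12}$ such indices, and $\ell\le1/\log L$. So, over these indices,
$$E\max_j|W(\bar a_j)-W(e_b)|\le B\sqrt{(\ell^2+w^{-1/2})\log w}\to0.$$
By (4.11), the event $\{Y_b=1\}\setminus D$ has probability $o(1)$. Now (iv) gives (4.6). Theorem 3.2 is proved. $\square$

## 5 Upper bounds

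### 5.1 Test procedures

Replacing $u$ by $\min(u,T)$ and $M$ by $\min(M,\lfloor TL\rfloor)$ makes the problem harder and changes the claimed bounds by $o(1)$. So assume $u\le T$ and $M\le TL$. We may also assume $u\ge T^{1/4}$ in Theorem 3.1 and $\rho\ge w/2$ in Theorem 3.3, since otherwise the test $\psi\equiv\alpha$ suffices. It follows that $u\ge\sqrt L/2$ always, and $u\ge T^{1/4}$ when $M\le\sqrt T$.

All scores below are bounded, even and nondecreasing in $|t|$. The statistics are therefore stochastically increasing in each $|v_i|$.

*Amplitudes in $I$.* Divide $I$ into $M'$ intervals $I_j$ of equal length $\ell'$; the number $M'$ is specified below. Let $\mu_j$ be a minimizer of (3.1), translated to $I_j$, and put $g_j=\int e_a\,\mu_j(da)$. Let $f_j$ be the function $g_j(|t|\wedge H_1)$, standardized to have mean $0$ and variance $1$ under $P$. Set
$$S_j=n^{-1/2}\sum_if_j(x_i).$$
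By Lemma 4.1(a), $C(\ell')\|g_j\|^2-1$ is negligible, so $\|g_j\|^2\ge1/T$. By Lemma 4.1(b) and Minkowski's inequality,
$$\big\|f_j-g_j/\|g_j\|\big\|\quad\text{and}\quad n^{-1/2}\sup|f_j|\quad\text{are negligible.} \tag{5.1}$$

*Amplitudes outside $I$.* Define $H$ by $n\Phi(-H)=L^{-1/2}$. Then $H<2T$ and $H=2T-o(1)$. Consider the scores
$$h_{y,s}(t)=e^{(|t|\wedge y)^2/4}\,\mathbf 1\{|t|\ge y-s\}$$
for the following pairs $(y,s)$, with $m$ an integer:

- $(m,1)$ for $1\le m\le\lceil2L\rceil$;
- $(H-m,1)$ for $0\le m\le\lceil2L\rceil$;
- $(H,2^{-m})$ for $1\le m\le\lceil\log_2H\rceil$.

The last family corresponds to the logarithmic part of Ingster's scale [7, (3.10)]. Number the scores $h_1,\dots,h_N$, where $N=O(L)$, and put
$$U_l=\frac1{\sqrt n\,\|h_l\|}\sum_i\big(h_l(x_i)-E_Ph_l\big).$$
We have $\|h_{y,s}\|^2=s\sqrt{2/\pi}+2e^{y^2/2}\Phi(-y)$, with $sy\ge1/2$ and $y\le H$. Hence
$$\|h_{y,s}\|^2\asymp s,\qquad 0\le\frac{h_l}{\sqrt n\,\|h_l\|}\le L^{1/4}. \tag{5.2}$$

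**Lemma 5.1.** *Let $u\ge\sqrt L/2$, $b\notin I$ and $u_n(b,k)\ge u$. There is an index $l=l(b)$ such that, for $v\in V_n(b,k)$,*
$$P_v\{\max_i|x_i|>H\ \text{ or }\ U_l\ge cu\}\to1.$$
*Here $c>0$ is an absolute constant, and the convergence is uniform.*

The proof is in Section 6.4. Put
$$U=\sum_lU_l+A_n\sum_i\mathbf 1\{|x_i|>H\}.$$
Choose $A_n$ so large that any $|x_i|>H$ forces rejection in tests A and B below. This is possible because the other scores are bounded.

- **Test A** ($M=1$). Take $M'=1$. Reject if $S_1+L^{-2}U>t_\alpha$.
- **Test B** ($M\to\infty$, $M\le\sqrt T$). Take $M'=M-1$. Reject if $\max_jS_j>\sqrt{2\log M}$ or $U>L^2$.
- **Test C** ($M>\sqrt T$). Take $M'=M-N-1$. Reject if $\max_jS_j>\sqrt{2\log M}$, or $\max_lU_l>L^{2/5}$, or $\max_i|x_i|>H$.

Each is a union of $M$ additive decisions.

### 5.2 The first kind errors

By (5.1) and the Berry–Esseen inequality, the null distribution function of $S_j$ differs negligibly from $\Phi$. Thus $P_0\{\max_jS_j>\sqrt{2\log M}\}\to0$ when $M\to\infty$.

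Next, $P_0\{\max_i|x_i|>H\}\le2L^{-1/2}$ and $E_0U_l^2\le1$, so $U=O_P(L)$. By (5.2), $E_0U_l^4\le3+L^{1/2}$. Hence
$$P_0\{\max_lU_l>L^{2/5}\}\le N(3+L^{1/2})L^{-8/5}\to0.$$

Test A has size $\alpha+o(1)$, and changing its threshold by $o(1)$ gives level $\alpha$. Tests B and C have size $o(1)$. We randomize them with $p=\alpha-o(1)$, keeping the level at most $\alpha$. This multiplies their second kind errors by $1-\alpha+o(1)$.

### 5.3 The second kind errors

By stochastic monotonicity, under every alternative $S_1\ge-O_P(1)$, and any fixed partial sum of the $U_l$ is at least $-O_P(L)$.

First let $b\notin I$. Lemma 5.1 shows that all three tests reject with probability tending to one. Here we use $u\gg L^2$ for A and B, and $u\gg L^{2/5}$ for C.

Now let $b\in I_j$. Since $u\le k\|r_b\|/\sqrt n$, monotonicity allows us to lower $k$ to $\lfloor u\sqrt n/\|r_b\|\rfloor$. Then $k/n$ and $u-k\|r_b\|/\sqrt n$ are negligible. By (5.1), Lemma 4.1(a) and Lemma 3.1(a),
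$$E_vS_j=\frac k{\sqrt n}\langle f_j,r_b\rangle\ge\rho'-o(1),\qquad\rho'=\frac u{\sqrt{C(\ell')}}.$$
The signal coordinates contribute to $\operatorname{Var}_vS_j$ at most
$$\frac kn\,E_P\big[f_j^2(1+r_b)\big]\le\frac kn+\frac{u\sup|f_j|}{\sqrt n},$$
which is negligible. So $\operatorname{Var}_vS_j\to1$. The Berry–Esseen inequality gives $P_v\{S_j\le t\}\le\Phi(t-\rho')+o(1)$, uniformly in $t$ and $b$.

For test A, we have $\ell'\le T$, so $\rho'\ge u(4\pi/\log n)^{1/4}(1-o(1))$. Also $L^{-2}U\ge-o_P(1)$. This completes the proof of Theorem 3.1.

For tests B and C, we have $\ell'\le\ell(1+BM^{-1/2})$. Lemma 3.1(b) gives $\rho'\ge\rho(1-BM^{-1/2})$. Since $\sqrt{2\log M}=w+o(1)$, the error before randomization is at most $\Phi(w-\rho)+o(1)$. This proves Theorem 3.3. $\square$

## 6 Appendix

### 6.1 Proof of Lemma 3.1

A minimizer exists by weak compactness. Differentiating $\mathcal E((1-t)\mu+t\delta_s)$ at $t=0$, where $\delta_s$ is the point mass at $s$, gives (a).

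The first two inequalities of (b) are immediate. Let $\varphi$ be the standard normal density. The dilation of $\mu$ by $\lambda\ge1$ has energy
$$\int|\hat\mu(\omega)|^2\lambda^{-1}\varphi(\omega/\lambda)\,d\omega\ge\lambda^{-1}\mathcal E(\mu),$$
which gives the third.

The kernel $K$ is positive definite. By the Cauchy–Schwarz inequality, for any finite measure $\nu$,
$$K*\nu\ge1\text{ on }[0,\ell]\quad\Longrightarrow\quad C(\ell)\le\mathcal E(\nu). \tag{6.1}$$

The uniform distribution gives the lower bound in (c). For the upper bound take $\nu=(2\pi)^{-1/2}ds|_{[0,\ell]}+(\delta_0+\delta_\ell)/2$. On $[0,\ell]$,
$$K*\nu(s)=1-\Phi(-s)-\Phi(s-\ell)+\tfrac12K(s)+\tfrac12K(\ell-s)\ge1.$$
The integral of this function against the continuous part of $\nu$ is at most $\ell/\sqrt{2\pi}+1/2$. Against the atoms it is at most $3/2$. This proves (c).

For (d), take $\mu=(\delta_0+\delta_\ell)/2$. Then
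$$K*\mu(\ell/2+y)=e^{-\ell^2/8-y^2/2}\cosh(\ell y/2).$$
For $\ell\le2$ this function is log-concave. Its minimum on the interval is thus at the endpoints, where it equals $\mathcal E(\mu)$. Applying (6.1) to $\mu/\mathcal E(\mu)$ shows that $\mu$ is a minimizer. $\square$

### 6.2 Proof of Lemma 4.1

We have $\langle r_a,r_b\rangle=\cosh ab-1=\frac12e^{ab}(1-e^{-ab})^2$. This gives (a), with error $O(e^{-L^2})$.

For $b\in I$,
$$|e_b(t)|\le2\max\big(e^{-b^2/2},\,e^{b|t|-b^2}\big)\le2e^{t^2/4}.$$
Part (b) follows, since $n^{-1/2}e^{H_1^2/4}=e^{-TL+L^2/4}$ and $\|e_b\mathbf 1_{|t|>H_1}\|^2\le8\Phi(2b-H_1)\le8\Phi(-L)$.

The squared norm of the map $y\mapsto(\langle y,e_b\rangle)_{b\in I}$ into $L_2(I)$ equals the norm of the integral operator with kernel $\langle e_a,e_b\rangle$. By Schur's test, it is at most $\sup_a\int_I|\langle e_a,e_b\rangle|\,db$. Now (a) gives (c).

Suppose the set in (d) has measure greater than $\ell_1$. Take a compact subset $E$ with measure at least $\ell_1$. The function $b\mapsto|E\cap(-\infty,b]|$ is 1-Lipschitz and maps $E$ onto $[0,|E|]$. It therefore has an increasing right inverse $\theta:[0,\ell_1]\to E$ with $|\theta(s)-\theta(t)|\ge|s-t|$.

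Let $\nu$ be the image under $\theta$ of a minimizer on $[0,\ell_1]$. Then $\mathcal E(\nu)\le1/C(\ell_1)$. By (a),
$$\int\langle y,e_b\rangle\,\nu(db)\le\Big\|\int e_b\,\nu(db)\Big\|\le(1+1/T)\,C(\ell_1)^{-1/2}.$$
This contradicts the choice of $E$. $\square$

### 6.3 Proof of Proposition 4.1

Write $Q=(1+\eta/\sqrt n)P$, and note that $\|\eta\|\le2T$. By moving $t_j$, we may assume that $f_j$ has median $0$ under $P$. Let $q_j$ be the least $q\ge0$ with $P\{|f_j|>q\}\le T^{80}/n$. If $q_j>0$, then
$$P\{|f_j|\ge q_j\}\ge T^{80}/n. \tag{6.2}$$
Put $\mathcal O=\bigcup_j\{|f_j|>q_j\}$, so that $P(\mathcal O)\le T^{82}/n$.

*Step 1: large summands carry negligible information.* The *record* lists the indices and values of the $x_i$ that fall in $\mathcal O$. For one coordinate, the $\chi^2$ divergence between its laws under $Q$ and $P$ is
$$\frac1n\Big(\|\eta\mathbf 1_{\mathcal O}\|^2+\frac{\langle\eta,\mathbf 1_{\mathcal O}\rangle^2}{P(\mathcal O^c)}\Big)\le\frac2n\|\eta\mathbf 1_{\mathcal O}\|^2.$$
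By Lemma 4.1(b), $\|\eta\mathbf 1_{\mathcal O}\|$ is negligible. Hence the laws of the whole record under $Q^n$ and $P^n$ differ negligibly in total variation.

Also $Q(\mathcal O)$ is negligible. Except with negligible probability, the number $n'$ of observations outside $\mathcal O$ is at least $n-\sqrt n$.

Put $g_j=(f_j-E_P[f_j\mid\mathcal O^c])\mathbf 1_{\mathcal O^c}$. Then $E_Pg_j=0$, $|g_j|\le2q_j$, and
$$\sum_if_j(x_i)-t_j=D_j+G_j,\qquad G_j=\sum_ig_j(x_i),$$
where $D_j$ is a function of the record.

Call $j$ *regular* if $\sqrt n\|g_j\|>T^{20}q_j$. For regular $j$, set
$$a_j=g_j/\|g_j\|,\qquad \tau_j=-D_j/(\sqrt n\|g_j\|).$$
For the other $j$, take any unit vector $a_j$. Set $\tau_j=-\infty$ if $D_j>0$, and $\tau_j=+\infty$ otherwise. The law of $\tau$ in the proposition is its law under $P^n$.

*Step 2: the record determines the irregular decisions.* If $q_j=0$, then $G_j=0$. Let $j$ be irregular with $q_j>0$. Then
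$$E_{Q^n}G_j^2\le n\|g_j\|^2+2q_j\sqrt n\,\|g_j\|\,\|\eta\|+n\langle g_j,\eta\rangle^2\le BT^{42}q_j^2.$$
So $|G_j|\le T^{30}q_j$ except with probability $O(T^{-18})$, under both $Q^n$ and $P^n$.

Write $\mathcal Q(X,s)=\sup_t\Pr\{t\le X\le t+s\}$. For independent $X_i$, the Kolmogorov–Rogozin inequality [13] states that
$$\mathcal Q\Big(\sum_iX_i,s\Big)\le B\Big(\sum_i\big(1-\mathcal Q(X_i,s)\big)\Big)^{-1/2}.$$
Consider an interval of length $q_j/2$. If it omits the median $0$, then $f_j$ falls in it with $P$-probability at most $1/2$. If it contains $0$, that probability is at most $1-T^{80}/n$ by (6.2). Thus $\mathcal Q(D_j+G_j,q_j/2)\le BT^{-40}$ under $P^n$.

It follows that $P^n\{|D_j+G_j|\le2T^{30}q_j\}=O(T^{-10})$, and hence $P^n\{|D_j|\le T^{30}q_j\}=O(T^{-10})$. By Step 1, the last bound also holds under $Q^n$. So, except with probability $O(T^{-8})$, we have $\delta_j=\mathbf 1\{D_j>0\}$ for all irregular $j$.

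*Step 3: the regular statistics are jointly close to Gaussian.* Condition on a record with $n'\ge n-\sqrt n$. The remaining observations are independent with law $Q(\cdot\mid\mathcal O^c)$. For regular $j$, the variables $X_{ij}=a_j(x_i)/\sqrt n$ satisfy $|X_{ij}|\le2T^{-20}$. Therefore
$$n'EX_{ij}=\langle a_j,\eta\rangle+O(T^{-19}),\qquad n'EX_{ij}X_{il}=\langle a_j,a_l\rangle+O(T^{-19}),$$
$$n'E|X_{ij}X_{il}X_{im}|=O(T^{-20}).$$
The second relation uses $|E_P\,a_ja_l\eta|/\sqrt n\le2T^{-20}\|\eta\|$.

Take any $F:\{0,1\}^M\to[0,1]$, with its irregular arguments fixed by the record, and extend it multilinearly. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Replace each regular argument $\mathbf 1\{z_j>\tau_j\}$ by $\chi(T^3(z_j-\tau_j))$. All partial derivatives of order at most three of the resulting function of $z$ are $O(T^9)$.

Now replace the $n'$ vectors $(X_{ij})_j$ one at a time by independent Gaussian vectors with mean $(\langle a_j,\eta\rangle/n')_j$ and covariance $(\langle a_j,a_l\rangle/n')_{j,l}$. By Taylor's formula, the expectation of the smoothed function of their sum changes in total by
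$$O(M^3\,T^9\,T^{-19})=O(T^{-4}).$$

Smoothing matters only if some coordinate lies in $[\tau_j,\tau_j+T^{-3}]$. For each $j$ this has probability $O(T^{-3})$. That is immediate for the Gaussian sum, and follows from the Berry–Esseen inequality for the original sum. The total error is therefore $O(1/T)$.

Finally, average over the record and use Step 1 to replace its law by the null law. $\square$

### 6.4 Proof of Lemma 5.1

Put $\pi_b=\Pr\{|b+\xi_1|>H\}$ and $\sigma_b=\|r_b\mathbf 1_{|t|\le H}\|$. By (1.1),
$$u^2\le\frac{k^2}n\sigma_b^2+2k\pi_b,\qquad u^2\le2k.$$
If $k\pi_b\ge u^2/4$, then $\max_i|x_i|>H$ with probability at least $1-e^{-u^2/4}$. This case includes every $b\ge H$. We may therefore assume that $b<H$ and $k\sigma_b/\sqrt n\ge u/\sqrt2$.

We claim that some $l$ satisfies
$$\langle h_l,r_b\rangle\ge c\,\|h_l\|\,\sigma_b. \tag{6.3}$$
Put $d=2b-H$, so that $d<b$. Direct integration and (5.2) give
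$$\sigma_b^2\le1+2e^{b^2}\Phi(-d),\qquad \frac{\langle h_{y,s},r_b\rangle}{\|h_{y,s}\|}\ge\frac{c\,e^{b^2/2}}{\sqrt s}\int_{y-s}^ye^{-(t-2b)^2/4}dt-1.$$

If $d\le1$, then, since $b\notin I$, our list contains a pair $(y,1)$ with $|y-2b|\le1$. Choose it and put $R_b=e^{b^2/2}$. If $d>1$, choose $(H,s)$ with $1/(2d)\le s\le1/d$, and put $R_b=d^{-1/2}e^{b^2/2-d^2/4}$.

In both cases $\sigma_b^2\le1+BR_b^2$, and the ratio above is at least $cR_b-1$. For $b\ge1$ we have $R_b\ge b^{-1/2}e^{b^2/4}$. This proves (6.3) for $b$ above an absolute constant $b_0$.

For $b\le b_0$ use $h_{1,1}$. The function $b\mapsto\langle h_{1,1},e_b\rangle$ extends continuously to $[0,b_0]$, with $e_0=(t^2-1)/\sqrt2$. It is positive there, being the covariance of two nonconstant nondecreasing functions of $|t|$. So it is bounded below, and (6.3) follows.

Let $f=h_l/(\sqrt n\|h_l\|)$. By (6.3), $m=E_vU_l=k\langle f,r_b\rangle\ge cu$. By (5.2), the function $2L^{1/4}f-f^2$ is nondecreasing in $|t|$, so its inner product with $r_b$ is nonnegative. Therefore
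$$\operatorname{Var}_vU_l\le n\|f\|^2+k\langle f^2,r_b\rangle\le1+2L^{1/4}m.$$
Since $m\ge c\sqrt L$, Chebyshev's inequality gives $P_v\{U_l\ge m/2\}\to1$ uniformly. $\square$

## References

[1] Adler, R. J., Moldavskaya, E. and Samorodnitsky, G. (2014). On the existence of paths between points in high level excursion sets of Gaussian random fields. *Ann. Probab.* 42, 1020–1053.

[2] Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

[3] Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 962–994.

[4] Gastwirth, J. L. (1966). On robust procedures. *J. Amer. Statist. Assoc.* 61, 929–948.

[5] Hall, P. and Stewart, M. (2005). Theoretical analysis of power in a two-component normal mixture model. *J. Statist. Plann. Inference* 134, 158–179.

[6] Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6, 47–69.

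[7] Ingster, Yu. I. (1999). Adaptive detection of high-dimensional signal. WIAS Preprint No. 514, Berlin.

[8] Jager, L. and Wellner, J. A. (2007). Goodness-of-fit tests via phi-divergences. *Ann. Statist.* 35, 2018–2053.

[9] Kock, A. B. and Preinerstorfer, D. (2021). Consistency of $p$-norm based tests in high dimensions: characterization, monotonicity, domination. arXiv:2103.11201.

[10] Li, X., Ruan, F., Wang, H., Long, Q. and Su, W. J. (2024). Robust detection of watermarks for large language models under human edits. arXiv:2411.13868.

[11] O'Donnell, R., Servedio, R. A. and Tan, L.-Y. (2019). Fooling polytopes. *Proc. 51st ACM Symposium on Theory of Computing*.

[12] Porter, T. and Stewart, M. (2020). Beyond HC: more sensitive tests for rare/weak alternatives. *Ann. Statist.* 48, 2230–2252.

[13] Rogozin, B. A. (1961). An estimate for concentration functions. *Theory Probab. Appl.* 6, 94–97.

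[14] Servedio, R. A. (2007). Every linear threshold function has a low-weight approximator. *Comput. Complexity* 16, 180–209.

[15] Szabó, B., van der Vaart, A., Vuursteen, L. and van Zanten, H. (2023). Optimal testing using combined test statistics across independent studies. arXiv:2310.19541.
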